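\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\nl}[1]{\lVert #1\rVert_\Lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}

\title{The exact zero-free disk and the first Fisher zeros\\ of the SYK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
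\maketitle

\begin{abstract}
Gamarnik, Pernice, Schmidhuber and Zlokapa computed the free energy of the Sachdev--Ye--Kitaev (SYK) model at small inverse temperature $\beta$ by a convergent expansion. We determine the largest disk of complex $\beta$ to which such a result extends, for every fixed even interaction order $q\ge4$ and for Gaussian or Rademacher couplings. Its radius $R_q$ is the critical point of their chord cavity equation, continued to imaginary $\beta$.

On the closed disk $|\beta|\le R_q$ the partition function has no zeros with high probability, and the free energy converges. The limit has a singularity of order $3/2$ at $\pm iR_q$, and every larger disk contains at least a constant times $n$ zeros, where $n$ is the number of fermions. The zeros just outside the disk are simple, lie within $o(1/n)$ of the imaginary axis, and converge on the scale $n^{-2/3}$ to the zeros of the Airy function. The proof rests on (a) a sign property of the chord expansion and (b) a form of the cavity method which remains valid where the partition function vanishes.
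\end{abstract}

\tableofcontents

\section{Introduction}

The SYK model \cite{SY,Kitaev,MS} is a random Hamiltonian $H$ in which $n$ Majorana fermions interact in all groups of $q$. Its normalized partition function $Z_n(\beta)=\tr e^{\beta H}$ is an entire function. For real $\beta$ it describes the thermodynamics. For $\beta=it$ it is the return amplitude at infinite temperature, and $|Z_n(it)|^2$ is the spectral form factor. The complex zeros of $Z_n$, known as Fisher zeros, limit the reach of high temperature expansions.

The real axis is by now well understood. Anschuetz, Chen, Kiani and King \cite{ACKK} proved that the quenched and annealed free energies agree. Gamarnik, Pernice, Schmidhuber and Zlokapa \cite{GPSZ} computed their limit for small $\beta$, by expanding over hypergraphs decorated with chords and solving a cavity equation on trees. He \cite{He} then proved convergence to the Schwinger--Dyson prediction at every real temperature, by a method which does not expand in $\beta$.

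Less is known for complex $\beta$. Zlokapa \cite{Zlo} proved that with high probability there are no zeros in an explicit disk, whose radius is about $0.21$ when $q=4$. Put $\cJ=\sqrt{q/2^{q-1}}$ and
\[
\zeta_*=\max_{v>0}\frac{2v}{\cosh v}=1.3254\ldots
\]
Non-rigorous large $q$ computations of Khramtsov and Lanina \cite{KL} and of Zlokapa and Kiani \cite{ZK} predict that the zeros lie on the imaginary axis and begin at $|\beta|\cJ=\zeta_*$. Basu and Midha \cite{BM} proved that the zeros of the limiting annealed partition function are imaginary in the double-scaled regime $q\asymp\sqrt n$, and derived the constant $\zeta_*$ there. They also obtained a zero-free strip for $q\gg\sqrt{n/\log n}$, and proposed going down to $q=4$ as a next step. For fixed $q\ge 4$ we know of no earlier result that identifies the zero-free radius, or that locates any zero as $n\to\infty$.

\subsubsection*{The main result and the proof technique}

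We show that for fixed even $q\ge4$ the free energy limit of \cite{GPSZ} extends to the closed disk $|\beta|\le R_q$, and that no larger disk is possible. The radius is defined by a fixed point equation and satisfies
\begin{equation}\label{eq:R-bounds}
\zeta_*\le R_q\cJ\le\zeta_*\sqrt{\frac q{q-1}} .
\end{equation}
For example, $1.87<R_4<2.17$. We also find the zeros in a slightly larger disk. They start at distance of order $n^{-2/3}$ beyond $\pm iR_q$ and follow the zeros of the Airy function. Thus the return amplitude undergoes a dynamical phase transition at time $R_q$. The obstruction is on the imaginary axis, so it does not bear on the conjecture of \cite{GPSZ} concerning large real $\beta$.

The proof has three parts. The estimates of \cite{GPSZ} bound each average of chord crossing signs by one. We keep the signs. At imaginary $\beta$ all connected terms turn out to have the same sign, and an exact cavity identity shows that the finite system is dominated by the tree, coefficient by coefficient. This gives the disk for the Gaussian annealed partition function, for every $n$.

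The second part goes past the boundary. The usual cavity method works with ratios of partition functions, and these blow up at zeros. We work with unnormalized correlations, on which the cavity identity acts linearly. Near the critical point all of them reduce to just two, the partition function and its derivative. The outcome is an approximate Airy equation, valid in a complex neighborhood whose size does not depend on $n$.

The third part removes the expectation over the couplings. The Hermite coefficients of $Z_n$ are among the correlations already estimated, and a stability inequality for the cavity equation makes their sum small on the whole disk.

Several ingredients are borrowed. The chord kernel and the tree equation come from \cite{GPSZ}. The sign property (Lemma~\ref{lem:sign}) is a multivariate form of the theorem of Brown and Colbourn \cite{BC} on real zeros of reliability polynomials. For nonnegative weights it is the classical alternating sign property of repulsive gases \cite{SS}. Basu and Midha \cite{BM} use the same connected subgraph polynomial to locate the first zero in the double-scaled model. That the negative activity singularity of a repulsive gas is of Yang--Lee type is a familiar prediction \cite{LF}. A second moment comparison of $Z_n$ with its mean, on a smaller disk, appears in \cite{Zlo}.

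Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves them. Two propositions about the limiting equation are deferred to Section~\ref{sec:loose}. Section~\ref{sec:physics} compares the results with the physics literature, and Section~\ref{sec:open} lists open problems.

\subsubsection*{Notations and conventions}

Throughout, $q\ge4$ is a fixed even integer, $n\ge q$ is even, and $[n]=\{1,\ldots,n\}$. The trace is normalized by $\tr 1=1$. For power series we write $A\preceq B$ if each coefficient of $A$ is at most the corresponding coefficient of $B$. Constants $c,C$ are positive, do not depend on $n$, and may change between lines. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. The zeros of the Airy function $\Ai$ are $-a_1>-a_2>\cdots$. They are real and simple, and $a_j\sim(3\pi j/2)^{2/3}$.

\section{Main result. The disk and the first zeros}\label{sec:main}

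We use the normalization of \cite{GPSZ}. The Majorana operators satisfy $\psi_i\psi_j+\psi_j\psi_i=\delta_{ij}$. For $I=\{i_1<\cdots<i_q\}$ let $\psi_I=i^{q/2}\psi_{i_1}\cdots\psi_{i_q}$, so that $\psi_I^2=2^{-q}$ and $\psi_I\psi_{I'}=(-1)^{|I\cap I'|}\psi_{I'}\psi_I$. Let
\[
H=\sqrt{\theta_n}\sum_{I\in\binom{[n]}q}J_I\psi_I,\qquad \theta_n=\frac{(q-1)!}{n^{q-1}},\qquad Z_n(\beta)=\tr e^{\beta H}.
\]
The $J_I$ are independent, and are either all standard Gaussian or all Rademacher. We write $\bar Z_n$ for $\E Z_n$ in the \emph{Gaussian} case. It is a function of the activity
\[
\lambda=-\beta^2/2^{q+1},
\]
which is positive when $\beta$ is imaginary.

A chord is a point of $\Omega=\{(s,s'):0\le s\le s'\le1\}$, and $\nu$ is the uniform probability measure on $\Omega$. Set $K(x,y)=-1$ if the endpoints of $x$ and $y$ strictly interlace, and $K(x,y)=1$ otherwise. Write $K_x=K(x,\cdot)$. For bounded $h:\Omega\to\C$ define
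\[
W(h)=\sum_{d\ge0}\frac{(-1)^d}{d!}\int_{\Omega^d}\prod_{a<b}K(y_a,y_b)\prod_a h(y_a)\,d\nu^d .
\]
The equation
\begin{equation}\label{eq:G}
G_\lambda(x)=\frac{W(\lambda K_xG_\lambda^{q-1})}{W(\lambda G_\lambda^{q-1})}
\end{equation}
has a unique solution in formal power series in $\lambda$. It is the cavity equation of \cite{GPSZ} in normalized form. Indeed, for small $z$, their Chord-Cavity-Generator divided by their function $\mathcal R(z)$ solves \eqref{eq:G} with $\lambda=-\mathcal R(z)^{q-1}/(q-1)!$. Define
\[
u(\lambda)=\frac\lambda q\int G_\lambda^q\,d\nu,\qquad p(\beta)=-\int_0^{-\beta^2/2^{q+1}}u(\mu)\,\frac{d\mu}\mu .
\]

\begin{proposition}[Critical activity]\label{prop:critical}
The coefficients of $G_\lambda$ are nonnegative. The number $\lambda_*=\sup\{\lambda\ge0:\sup_xG_\lambda(x)<\infty\}$ satisfies
\[
\frac{\zeta_*^2}{4q}\le\lambda_*\le\frac{\zeta_*^2}{4(q-1)} .
\]
The function $G_*=G_{\lambda_*}$ is bounded, and $u_*=u(\lambda_*)\le\pi^2/(4q(q-1))$.
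\end{proposition}

Set $R_q=(2^{q+1}\lambda_*)^{1/2}$. Then \eqref{eq:R-bounds} holds, and the series for $p$ converges absolutely on $|\beta|\le R_q$. Logarithms below are continued along rays from $\beta=0$.

\begin{theorem}[The disk]\label{thm:disk}
Fix an even $q\ge4$.
\begin{enumerate}
\item[(a)] For every even $n\ge q$, the function $\bar Z_n$ has no zeros in $|\beta|\le R_q$. Moreover $n^{-1}\log\bar Z_n\to p$ uniformly on this disk.
\item[(b)] For Gaussian or Rademacher couplings, w.h.p.\ $|Z_n/\bar Z_n-1|\le n^{-1/50}$ on all of $|\beta|\le R_q$. In particular, w.h.p.\ $Z_n$ has no zeros there, and $n^{-1}\log Z_n\to p$ uniformly in probability.
\item[(c)] There is a constant $\alpha=\alpha(q)>0$ such that, as $\lambda\uparrow\lambda_*$,
\[
u(\lambda)=u_*-\sqrt{\alpha\log(\lambda_*/\lambda)}+O(\lambda_*-\lambda).
\]
Hence $p$ has a singularity of order $3/2$ at $\pm iR_q$, and its Taylor series has radius of convergence exactly $R_q$.
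\end{enumerate}
\end{theorem}

By uniqueness of limits, $p(\beta)/\beta$ equals the free energy of \cite{GPSZ} for small real $\beta$, and $p$ equals the Schwinger--Dyson pressure of \cite{He} on $[0,R_q]$. So $R_q$ is also the radius of convergence of the Schwinger--Dyson high temperature series.

\begin{theorem}[The first zeros]\label{thm:zeros}
Fix an even $q\ge4$. There are $\delta,c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] The zeros of $\bar Z_n$ in $|\beta|\le R_q+2\delta$ are simple and purely imaginary. Denote them by $\pm it_j$, where $R_q<t_1<t_2<\cdots$.
\item[(b)] For every sequence $j=j(n)\ge1$ with $j=o(n)$,
\[
t_j=R_q+(1+o(1))\,\frac{R_q\,a_j}{2\alpha^{1/3}n^{2/3}} .
\]
For each fixed $s\in(0,\delta]$ and $n\ge n_0(s)$, the number of $t_j$ in $(R_q,R_q+s]$ is between $cns^{3/2}$ and $Cns^{3/2}$.
\item[(c)] For Gaussian or Rademacher couplings, w.h.p.\ the following is true. If $|\beta_0|\le R_q+\delta$ and $\beta_0$ is a zero of either $Z_n$ or $\bar Z_n$, then each of the two functions has exactly one zero, counted with multiplicity, within distance $n^{-1.01}$ of $\beta_0$. When $q\equiv2\pmod4$, the zeros of $Z_n$ in $|\beta|\le R_q+\delta$ are exactly imaginary.
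\item[(d)] The function $p$ extends analytically to $\{|\beta|<R_q+\delta\}\setminus\{it:t\in\R,\ |t|\ge R_q\}$. For either coupling law, $n^{-1}\log Z_n\to p$ there, locally uniformly in probability.
\end{enumerate}
\end{theorem}

Parts (b) and (c) give the lower bound that matches Theorem~\ref{thm:disk}. For every $r>R_q$, w.h.p.\ the disk $|\beta|\le r$ contains at least $c_rn$ zeros of $Z_n$.

\section{Proof of Theorems \ref{thm:disk} and \ref{thm:zeros}}\label{sec:proof}

\subsection{Signs of the connected terms}\label{sec:signs}

Given symmetric weights $w_{ab}$ on pairs of elements of $[k]$, put
\[
c(w)=(-1)^{k-1}\sum_{\Gamma}\prod_{ab\in\Gamma}(w_{ab}-1),
\]
where $\Gamma$ runs over the connected graphs with vertex set $[k]$.

\begin{lemma}\label{lem:sign}
If all $w_{ab}\in[-1,1]$, then $c(w)\ge0$.
\end{lemma}

\begin{proof}
If all weights equal $1$, then $c(w)=1_{\{k=1\}}$. Otherwise choose a pair with $w_{ab}\ne1$. Separating the graphs that contain $ab$ from the others gives $c(w)=c(w')+(1-w_{ab})c(w'')$. Here $w'$ is $w$ with $w_{ab}$ reset to $1$. In $w''$ the vertices $a,b$ are merged, and the new vertex has weight $w_{aj}w_{bj}\in[-1,1]$ with $j$. Induct on $k$ and then on the number of weights different from $1$.
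\end{proof}

Consider a finite measure space of particles with a symmetric pair weight $w(y,y')\in\{\pm1\}$. Define $W(h)$ as before, with $w$ in place of $K$. Write $c(y_1,\ldots,y_k)$ for $c(w)$ with $w_{ab}=w(y_a,y_b)$. Mayer's formula is the identity of formal series
\begin{equation}\label{eq:mayer}
-\log W(\lambda h)=\sum_{k\ge1}\frac{\lambda^k}{k!}\int c(y_1,\ldots,y_k)\prod_ah(y_a).
\end{equation}
For $h\ge0$ and a $\{\pm1\}$-valued function $f$, let $\rho(f)=W(\lambda fh)/W(\lambda h)$. Then
\begin{equation}\label{eq:logratio}
\log\rho(f)=\sum_{k\ge1}\frac{\lambda^k}{k!}\int c(y_1,\ldots,y_k)\Big(1-\prod_af(y_a)\Big)\prod_ah(y_a).
\end{equation}
For signs $A,B$ we have $0\le1-AB\le(1-A)+(1-B)$. So Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:submult}
1\preceq\rho(ff')\preceq\rho(f)\rho(f').
\end{equation}
The same holds if $h$ is a series in $\lambda$ with nonnegative coefficients.

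Let $c(f;y_1,\ldots,y_d)\ge0$ be the value of $c$ when one extra vertex is added, having weight $f(y_a)$ with $y_a$. Expand the product of all weights as a sum over graphs and split off the component of the extra vertex. This gives
\begin{equation}\label{eq:split}
\prod_{a}f(y_a)\prod_{a<b}w(y_a,y_b)=\sum_{B\subset[k]}(-1)^{|B|}c\big(f;(y_a)_{a\in B}\big)\prod_{a<b,\ a,b\notin B}w(y_a,y_b).
\end{equation}

Now return to chords, with $w=K$. A \emph{twist} is a finite list of chords $x_1,\ldots,x_r$. We also view it as the function $f=K_{x_1}\cdots K_{x_r}$, so the empty list is $1$. Define
\[
\cT_\lambda(G)(f)=\sum_{d\ge0}\frac{\lambda^d}{d!}\int_{\Omega^d}c(f;y_1,\ldots,y_d)\prod_aG(y_a)^{q-1}\,d\nu^d .
\]
By \eqref{eq:split}, this series equals $W(\lambda fG^{q-1})/W(\lambda G^{q-1})$. Identifying $x$ with $K_x$, equation \eqref{eq:G} becomes $G_\lambda=\cT_\lambda(G_\lambda)$. In particular $G_\lambda\succeq1$. We extend $G_\lambda$ to all twists by $G_\lambda(f)=\cT_\lambda(G_\lambda)(f)$, and the extension satisfies \eqref{eq:submult}.

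\begin{proposition}[The equation near its critical circle]\label{prop:linear}
\leavevmode
\begin{enumerate}
\item[(i)] For some $\eta_0>0$ we have $\sup_f\cT_{e^{\eta_0}\lambda_*}(e^{\eta_0}G_*)(f)<\infty$.
\item[(ii)] The iterates $\cT_\lambda^m(0)$ converge to $G_\lambda$ uniformly in $x\in\Omega$ and $|\lambda|\le\lambda_*$.
\item[(iii)] Let $\cL_\lambda$ be the derivative of $\cT_\lambda$ at $G_\lambda$, acting on bounded functions on $\Omega$. If $|\lambda|=\lambda_*$ and $\lambda\ne\lambda_*$, then $1-\cL_\lambda$ is invertible.
\item[(iv)] For $\cL=\cL_{\lambda_*}$ there is a bounded, almost everywhere positive $\phi$ with $\cL\phi=\phi$. The functional $\ell(g)=\int g\phi G_*^{q-2}d\nu$ satisfies $\ell\cL=\ell$ and $\ell(\phi)=1$, and $1-\cL+\phi\ell$ is invertible.
\end{enumerate}
In (iii) and (iv) the inverse is the identity plus an integral operator with bounded kernel.
\end{proposition}

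\subsection{Power series expansion and the cavity identity}

Place a twist $f_i$ at each site $i\in[n]$, write $\bff=(f_1,\ldots,f_n)$, and define
\begin{equation}\label{eq:Xi}
\Xi_\lambda(\bff)=\sum_{k\ge0}\frac{(-\lambda\theta_n)^k}{k!}\sum_{I_1,\ldots,I_k}\int_{\Omega^k}\prod_{a<b}K(y_a,y_b)^{|I_a\cap I_b|}\prod_a\prod_{i\in I_a}f_i(y_a)\,d\nu^k .
\end{equation}
This is symmetric in the $f_i$. Put $\vartheta=\theta_n\binom{n-1}{q-1}$, so that $\vartheta\le1$, $\vartheta=1-O(1/n)$ and $\theta_n\binom nq=\vartheta n/q$. Thus $|\Xi_\lambda(\bff)|\le e^{n|\lambda|/q}$.

Write $\Xi_\lambda=\Xi_\lambda(1,\ldots,1)$. Then $\bar Z_n(\beta)=\Xi_\lambda$. To see this, expand $\tr H^{2k}$, give the $2k$ factors independent uniform times in $[0,1]$, and multiply them in time order. Each of the $(2k)!/(2^kk!)$ Wick pairings turns the times into $k$ independent chords of law $\nu$. A pair contributes $\beta^2\theta_n2^{-q}$, and two crossing pairs contribute the sign $(-1)^{|I_a\cap I_b|}$.

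Given sets $S_1,\ldots,S_d\subset[n]$ and chords $y_1,\ldots,y_d$, let $\bff^{S,y}$ be obtained by appending $y_a$ to the twist at every site of $S_a$. Put
\[
\chi(\bff,S,y)=\prod_{a<b}K(y_a,y_b)^{|S_a\cap S_b|}\prod_a\prod_{j\in S_a}f_j(y_a)\in\{\pm1\}.
\]
Expanding $(\lambda+\mu)^k$ in \eqref{eq:Xi} gives the shift formula
\begin{equation}\label{eq:shift}
\Xi_{\lambda+\mu}(\bff)=\sum_{d\ge0}\frac{(-\mu\theta_n)^d}{d!}\sum_{S_1,\ldots,S_d\in\binom{[n]}q}\int\chi(\bff,S,y)\,\Xi_\lambda(\bff^{S,y})\,d\nu^d .
\end{equation}

\begin{lemma}[Cavity identity]
Let $\bff_{-i}$ be $\bff$ with $f_i$ replaced by $1$. For $|\lambda|\le e^{\eta_0}\lambda_*$,
\begin{equation}\label{eq:cavity}
\Xi_\lambda(\bff)=\sum_{d\ge0}\frac{(\lambda\theta_n)^d}{d!}\sum_{S_1,\ldots,S_d\in\binom{[n]\setminus i}{q-1}}\int c(f_i;y)\,\chi(\bff,S,y)\,\Xi_\lambda\big((\bff_{-i})^{S,y}\big)\,d\nu^d .
\end{equation}
\end{lemma}

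\begin{proof}
The integrand of \eqref{eq:Xi} is a product over sites. The factor at site $i$ is the left side of \eqref{eq:split}, for the chords $y_a$ with $i\in I_a$. Substitute the right side, and put $S_a=I_a\setminus i$ for $a\in B$. The terms in $B$ now interact with the other terms only through the sets $S_a$. The other terms keep their original interactions with one another and no longer see $f_i$. Summing over them produces $\Xi_\lambda((\bff_{-i})^{S,y})$. All sums converge absolutely, by Proposition~\ref{prop:linear}(i) and $G_*\ge1$.
\end{proof}

\subsection{Inside the disk}

\begin{proof}[Proof of Theorem~\ref{thm:disk}(a)]
The series \eqref{eq:Xi} has the form considered in Section~\ref{sec:signs}, with particles $(I,y)$ and pair weight $K(y,y')^{|I\cap I'|}$. Let $g(f)=\Xi_\lambda(f,1,\ldots,1)/\Xi_\lambda$. By \eqref{eq:submult},
\[
1\preceq\Xi_\lambda(\bff)/\Xi_\lambda\preceq\prod_ig(f_i),\qquad g(ff')\preceq g(f)g(f').
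\]
Divide \eqref{eq:cavity} by $\Xi_\lambda$ and use $c\ge0$, $\chi\le1$ and $\vartheta\le1$. We get $g\preceq\cT_\lambda(g)$. The coefficient of $\lambda^r$ on the right involves only lower coefficients of $g$, so $g\preceq G_\lambda$ by induction. Therefore
\begin{equation}\label{eq:dom}
1\preceq\Xi_\lambda(\bff)/\Xi_\lambda\preceq\prod_iG_\lambda(f_i).
\end{equation}
The term $d=1$ of \eqref{eq:shift} now gives
\begin{equation}\label{eq:energy}
0\preceq-\frac\lambda n\,\partial_\lambda\log\Xi_\lambda=\frac{\vartheta\lambda}q\int\frac{\Xi_\lambda(K_y,\ldots,K_y,1,\ldots,1)}{\Xi_\lambda}\,d\nu(y)\preceq u(\lambda),
\end{equation}
where $K_y$ appears $q$ times. So the series for $\log\Xi_\lambda$ converges on $|\lambda|\le\lambda_*$, and $\Xi_\lambda\ne0$ there.

Next, for fixed $r$ and $k$, the coefficient of $\lambda^r$ in $\Xi_\lambda(f_1,\ldots,f_k,1,\ldots,1)/\Xi_\lambda$ converges to that of $\prod_jG_\lambda(f_j)$, uniformly in the twists. We induct on $r$ and then on $k$. Apply \eqref{eq:cavity} at site $k$, where only $d\le r$ contributes. For all but a fraction $O(1/n)$ of the tuples, the sets $S_a$ are disjoint from one another and from $[k]$, and then $\chi=1$. The remaining tuples are negligible by \eqref{eq:dom}. The term $d=0$ has smaller $k$, and the terms $d\ge1$ involve smaller $r$. So the limit is the coefficient of $\lambda^r$ in $\cT_\lambda(G_\lambda)(f_k)\prod_{j<k}G_\lambda(f_j)$, as claimed.

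Thus the middle series in \eqref{eq:energy} converges to $u$ coefficientwise, and is dominated by it. Since $u_*<\infty$, the convergence is uniform on $|\lambda|\le\lambda_*$.
\end{proof}

\subsection{The cavity equation beyond the disk}

We first set up an algebra of observables. Attach a commuting symbol $[f]$ to each twist. A monomial $M=[f_1]\cdots[f_k]$ has degree $k$ and weight
\[
\omega(M)=e^{\eta k}\prod_jG_*(f_j),
\]
where $0\le\eta\le\eta_0/2$ is a parameter. Let $\cA$ be the commutative Banach algebra of complex Borel measures $P$ on the semigroup of monomials, with convolution as product and norm $\|P\|=\int\omega\,d|P|$. Integrals of $\cA$-valued functions are taken setwise. Write $\sG(y)=[K_y]$.

Define a linear functional $\Lambda$ on $\cA$ by $\Lambda(M)=\Xi_\lambda(f_1,\ldots,f_k,1,\ldots,1)$ for $k\le n$, and $\Lambda(M)=0$ for $k>n$. Put
\[
\nl P=\sup_M\frac{|\Lambda(PM)|}{\omega(M)},\qquad N=N_\eta(\lambda)=\nl1,\qquad E=\sup_M\frac{\deg M+1}n\,\frac{|\Lambda(M)|}{\omega(M)} .
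\]
Then $\nl\cdot$ is a finite seminorm, and $\nl{PQ}\le\nl P\|Q\|$. The quantity $N$ is the size of the largest correlation. It will serve as the normalization in place of $\Xi_\lambda$. It is nonincreasing in $\eta$.

By \eqref{eq:submult}, appending a chord $y$ at one site multiplies the weight by at most $e^\eta G_*(y)$. So \eqref{eq:shift} and \eqref{eq:dom} give
\begin{equation}\label{eq:N}
N_\eta(\lambda+\mu)\le e^{Cn|\mu|}N_\eta(\lambda)\quad(\lambda,\mu\in\C),\qquad\qquad N_\eta(\lambda)=|\Xi_\lambda|\quad(|\lambda|\le\lambda_*).
\end{equation}
In particular $N$ never vanishes.

Fix $\lambda_0$ with $|\lambda_0|=\lambda_*$. Let $\eta>0$ and $\lambda=\lambda_0e^\sigma$ with $\sigma\in\C$, $|\sigma|\le\eta$. Put $\epsilon_n=|\sigma|+1/n$. From now on $C$ may depend on $\lambda_0$ and $\eta$. Passing through $\lambda_0$ in \eqref{eq:N} gives $N_0(\lambda)\le e^{Cn|\sigma|}N_\eta(\lambda)$. Hence
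\[
\frac{|\Lambda(M)|}{\omega(M)}\le N\min\big(1,e^{Cn|\sigma|-\eta\deg M}\big),
\]
and therefore
\begin{equation}\label{eq:E}
E\le C\epsilon_nN .
\end{equation}
This is how the information inside the disk controls monomials of high degree outside it.

\begin{lemma}\label{lem:approx}
For every twist $f$ we have $\nl{[f]-\cT_\lambda(\sG)(f)}\le CE$.
\end{lemma}

\begin{proof}
Let $M$ have degree $k$. If $k\ge n$, then $\Lambda([f]M)=0$ and $|\Lambda(\cT_\lambda(\sG)(f)M)|\le CE\omega(M)$. If $k<n$, put $M$ on the sites $[k]$ and $f$ on site $k+1$, and apply \eqref{eq:cavity} at that site. For given $d$ and $y$, we must compare $\Lambda(M\prod_a\sG(y_a)^{q-1})$ with $\vartheta^d$ times the average of $\chi\,\Xi_\lambda(\cdots)$ over uniformly random $S_1,\ldots,S_d$.

The random quantity equals $\Lambda(M\prod_a\sG(y_a)^{q-1})$ when the $S_a$ are disjoint from one another and from $[k]$. This fails with probability at most $Cd^2(k+1)/n$. Also $1-\vartheta^d\le Cd/n$. In every case both quantities are $\pm\Lambda(M')$ for monomials $M'$ of degree at least $k$, and they are bounded by
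\[
\frac n{k+1}\,E\,\omega(M)\prod_a\big(e^\eta G_*(y_a)\big)^{q-1}.
\]
The total error is therefore at most
\[
CE\omega(M)\sum_dd^2\frac{|\lambda|^d}{d!}\int c(f;y)\prod_a\big(e^\eta G_*(y_a)\big)^{q-1}d\nu^d .
\]
The sum is bounded, by Proposition~\ref{prop:linear}(i) and $|\lambda|\le e^{\eta_0/2}\lambda_*$.
\end{proof}

The function $\sG$ is not close to $G_{\lambda_0}$ in the norm of $\cA$. However, it agrees up to the error $E$ with a function that is.

\begin{lemma}\label{lem:D}
Let $\epsilon>0$. For all sufficiently small $\eta>0$ and all $|\sigma|\le\eta$ there is $\sD:\Omega\to\cA$ with $\sup_x\|\sD(x)\|\le\epsilon$ such that, for all $x$ and $f$,
\[
\nl{\sG(x)-G_{\lambda_0}(x)-\sD(x)}\le CE,\qquad\nl{[f]-\cT_\lambda(G_{\lambda_0}+\sD)(f)}\le CE .
\]
The constant $C$ may depend on $\epsilon$.
\end{lemma}

\begin{proof}
Let $\sG_j=\cT_\lambda^j(\sG)$ and $\bar G_j=\cT_{|\lambda|}^j(e^\eta G_*)$. All coefficients of $\cT$ are nonnegative, so
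\[
\|\sG_j(x)\|\le\bar G_j(x),\qquad\|\sG_j(x)-\cT_\lambda^j(0)(x)\|\le\bar G_j(x)-\cT_{|\lambda|}^j(0)(x).
\]
By Proposition~\ref{prop:linear}(ii), choose $m$ such that $\cT_\mu^m(0)$ is within $\epsilon/4$ of $G_\mu$ for all $|\mu|\le\lambda_*$. By part (i), $\cT_\lambda(G)$ is Lipschitz in $(\lambda,G)$ for the supremum norm when $|\lambda|\le e^{\eta_0/2}\lambda_*$ and $|G|\le e^{\eta_0/2}G_*$. As $\eta\to0$, we therefore have uniformly $\bar G_j\to G_*$ for $j\le m$, $\cT_\lambda^m(0)\to\cT_{\lambda_0}^m(0)$ and $\cT_{|\lambda|}^m(0)\to\cT_{\lambda_*}^m(0)$. So for small $\eta$ we have $\|\sG_j(x)\|\le e^{\eta_0/2}G_*(x)$ for $j\le m$, and $\sD=\sG_m-G_{\lambda_0}$ has norm at most $\epsilon$.

Replacing the factors in each product one at a time gives, for $j\le m$,
\[
\nl{\cT_\lambda(\sG_j)(f)-\cT_\lambda(\sG)(f)}\le C\sup_y\nl{\sG_j(y)-\sG(y)} .
\]
Both claims now follow from Lemma~\ref{lem:approx} by induction on $j$.
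\end{proof}

\subsection{Reduction to a differential inequality}

\begin{proposition}\label{prop:ode}
Fix $\eta\in(0,\eta_0/2]$. There are $\delta_1,C>0$, and $\alpha>0$ depending only on $q$, such that the following hold for large $n$.
\begin{enumerate}
\item[(i)] $N\le C(|\Xi_\lambda|+n^{-1}|\partial_\lambda\Xi_\lambda|)$ for $|\lambda|\le\lambda_*+\delta_1$.
\item[(ii)] Each $\lambda_0\ne\lambda_*$ with $|\lambda_0|=\lambda_*$ has a neighborhood, independent of $n$, in which $\Xi_\lambda\neq0$ for $n\ge n_0(\lambda_0)$.
\item[(iii)] For $|\sigma|\le\delta_1$, the function $F(\sigma)=e^{nu_*\sigma}\,\Xi_{\lambda_*e^\sigma}$ satisfies
\begin{equation}\label{eq:ode}
|F''+\alpha n^2\sigma F|\le C\big((n|\sigma|+1)|F'|+(n^2|\sigma|^2+n)|F|\big).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:N} and compactness of the circle, it suffices to work near each $\lambda_0$. Since $N$ is nonincreasing in $\eta$, we may take $\eta$ as small as we like, depending on $\lambda_0$. Let $\epsilon>0$ be small, let $\eta\le\epsilon$, and take $\sD$ from Lemma~\ref{lem:D}. Constants denoted $C_0$ depend only on $q$ and $\lambda_0$, and not on $\epsilon$ or $\eta$.

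\medskip\noindent\emph{Step 1. Expansion of the equation.} By Proposition~\ref{prop:linear}(i),
\begin{equation}\label{eq:taylor}
\cT_\lambda(G_{\lambda_0}+\sD)(f)=\sum_{r,k\ge0}\sigma^r\int\sD(y_1)\cdots\sD(y_k)\,d\tau^f_{r,k}(y),
\end{equation}
where the measure $\tau_{r,k}^f$ has total variation at most $C_0^{r+k+1}$. The term $(r,k)=(0,0)$ is $G_{\lambda_0}(f)$. For $f=K_x$, denote the terms $(0,1)$, $(1,0)$ and $(0,2)$ by $(\cL\sD)(x)$, $\sigma B(x)$ and $\cQ[\sD,\sD](x)$. Here $\cL=\cL_{\lambda_0}$.

For $Q\in\cA$ with $\|Q\|\le1$, put $d_k(Q)=\sup_y\nl{\sD(y_1)\cdots\sD(y_k)Q}$ and
\[
\Delta_2(Q)=d_2(Q)+|\sigma|d_0(Q),\qquad\Delta_3(Q)=d_3(Q)+|\sigma|d_1(Q)+|\sigma|^2d_0(Q).
\]
We have $d_{k+1}\le\epsilon d_k$, and so $\Delta_3\le2\epsilon\Delta_2$. For small $\epsilon$, Lemma~\ref{lem:D} and \eqref{eq:taylor} give, for all $x$,
\begin{align}
\nl{(\sD-\cL\sD)(x)\,Q}&\le C_0\Delta_2(Q)+CE,\label{eq:first}\\
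\nl{(\sD-\cL\sD-\sigma B-\cQ[\sD,\sD])(x)\,Q}&\le C_0\Delta_3(Q)+CE.\label{eq:second}
\end{align}

\medskip\noindent\emph{Step 2. The case $\lambda_0\ne\lambda_*$.} Invert $1-\cL$ in \eqref{eq:first} with $Q=1$. This gives $d_1(1)\le C_0\epsilon d_1(1)+C_0|\sigma|N+CE$. For small $\epsilon$, \eqref{eq:E} then yields $d_1(1)\le C\epsilon_nN$. Hence $\nl{[f]-G_{\lambda_0}(f)}\le C\epsilon_nN$ for every twist. Replace the factors of a monomial $M=[f_1]\cdots[f_k]$ one at a time, using $|G_{\lambda_0}(f)|\le G_*(f)$. We get
\[
\Big\|M-\prod_jG_{\lambda_0}(f_j)\Big\|_\Lambda\le C\epsilon_nN\omega(M)\sum_{j\ge1}e^{-\eta j}.
\]
Thus $N\le|\Xi_\lambda|+C\epsilon_nN$, and $N\le2|\Xi_\lambda|$ once $\epsilon_n$ is small. This proves (ii), and also (i) near $\lambda_0$.

\medskip\noindent\emph{Step 3. The critical direction.} From now on $\lambda_0=\lambda_*$. Put $Y=\ell(\sD)\in\cA$. Since $(1-\cL+\phi\ell)(\sD-\phi Y)=\sD-\cL\sD$, inequality \eqref{eq:first} gives
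\begin{equation}\label{eq:rankone}
\nl{(\sD(x)-\phi(x)Y)Q}\le C_0\Delta_2(Q)+CE .
\end{equation}
Apply this with $\sD(y)Q$ in place of $Q$, and note that $\Delta_2(\sD(y)Q)\le\Delta_3(Q)$. Since $Y$ is an integral of the $\sD(y)$, we can use it on both factors of $\sD(x)\sD(y)$. This gives
\[
\nl{(\sD(x)\sD(y)-\phi(x)\phi(y)Y^2)Q}\le C_0\Delta_3(Q)+CE .
\]
Now apply $\ell$ to \eqref{eq:second}, which removes $\sD-\cL\sD$. The numbers $\ell(B)$ and $\ell(\cQ[\phi,\phi])$ are positive, because the measures $\tau^f_{r,k}$ are nonnegative and the term $d=1$ of $\cT$ contributes a positive amount to each. With $A=\ell(B)/\ell(\cQ[\phi,\phi])$ we obtain $\nl{(Y^2+A\sigma)Q}\le C_0\Delta_3(Q)+CE$. Hence
\begin{equation}\label{eq:quadratic}
\nl{(\sD(x)\sD(y)+A\sigma\phi(x)\phi(y))Q}\le C_0\Delta_3(Q)+CE .
\end{equation}
Since $\Delta_3\le2\epsilon\Delta_2$, for small $\epsilon$ this implies $\Delta_2(Q)\le C(|\sigma|d_0(Q)+E)$. Taking $Q=1$ and then $Q=\sD(y)$, we find
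\begin{equation}\label{eq:Deltas}
\Delta_2(1)\le C\epsilon_nN,\qquad\Delta_3(1)\le C\big(|\sigma|d_1(1)+|\sigma|^2N+E\big).
\end{equation}

Define
\[
\sU=\frac\lambda q\int\sG(y)^q\,d\nu(y)-u_*,\qquad b=\lambda_*\int G_*^{q-1}\phi\,d\nu>0,\qquad\alpha=Ab^2 .
\]
We have $\|\sU\|\le C$. Up to an error $CE$ in $\nl\cdot$, the element $\sU$ equals $\lambda_*\int G_*^{q-1}\sD\,d\nu$ plus terms containing $\sigma$ or two factors $\sD$. So \eqref{eq:rankone}--\eqref{eq:Deltas} give
\begin{equation}\label{eq:U}
\nl{\sU-bY}\le C\epsilon_nN,\qquad\nl{\sU^2+\alpha\sigma}\le C\big(|\sigma|d_1(1)+|\sigma|^2N+E\big).
\end{equation}

\medskip\noindent\emph{Step 4. Two correlations control all the others.} By Lemma~\ref{lem:D}, \eqref{eq:taylor} and Step 3, there are uniformly bounded numbers $\phi_f$ with
\[
\nl{[f]-G_*(f)(1+\phi_f\sU)}\le C\epsilon_nN,\qquad\nl{\sU^2}\le C\epsilon_nN .
\]
For $M=[f_1]\cdots[f_k]$ put $P_j=(1+\sU\sum_{l\le j}\phi_{f_l})\prod_{l\le j}G_*(f_l)$. Then $\nl{P_{j-1}[f_j]-P_j}\le Cj\epsilon_nN\prod_{l\le j}G_*(f_l)$. Telescoping gives
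\[
\nl{M-P_k}\le C\epsilon_nN\omega(M)\sum_{j\ge1}je^{-\eta j}\le C\epsilon_nN\omega(M).
\]
Evaluate $\Lambda$ on $M$ and on $\sU M$, use that $ke^{-\eta k}$ is bounded, and take the supremum over $M$. When $\epsilon_n$ is small we obtain
\begin{equation}\label{eq:two}
N\le C(|\Xi_\lambda|+|\Lambda(\sU)|),\qquad\nl\sU\le|\Lambda(\sU)|+C\epsilon_nN .
\end{equation}
By \eqref{eq:rankone} and \eqref{eq:U}, it follows that $d_1(1)\le C(|\Lambda(\sU)|+\epsilon_nN)$.

The first bound in \eqref{eq:two} also holds with $\eta/2$ in place of $\eta$, and $|\Xi_\lambda|+|\Lambda(\sU)|$ does not depend on $\eta$. This improves \eqref{eq:E} to $E\le CN_{\eta/2}/n\le CN/n$. Then \eqref{eq:U} gives
\begin{equation}\label{eq:closed}
|\Lambda(\sU^2)+\alpha\sigma\Xi_\lambda|\le C\big(|\sigma||\Lambda(\sU)|+(|\sigma|^2+1/n)N\big).
\end{equation}

Finally, read off the first two derivatives of $\Xi_\lambda$ from \eqref{eq:shift}. Two random $q$-sets meet with probability $O(1/n)$, so
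\[
e^{-nu_*\sigma}F'/n=-\Lambda(\sU)+O(N/n),\qquad e^{-nu_*\sigma}F''/n^2=\Lambda(\sU^2)+O(N/n).
\]
With \eqref{eq:two}, the first identity gives $|e^{nu_*\sigma}|N\le C(|F|+|F'|/n)$, which is (i) near $\lambda_*$. Substituting in \eqref{eq:closed} gives \eqref{eq:ode}.
\end{proof}

\subsection{Location of the annealed zeros}

\begin{proof}[Proof of Theorem~\ref{thm:disk}(c)]
Fix a small real $\sigma<0$ and let $w=u_*-u(\lambda_*e^\sigma)\ge0$. By Theorem~\ref{thm:disk}(a), $F'/(nF)\to w$ and $F''/(n^2F)\to w^2$. So \eqref{eq:ode} gives $|w^2+\alpha\sigma|\le C(|\sigma|w+\sigma^2)$. Hence $w=\sqrt{\alpha|\sigma|}+O(|\sigma|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}(a) and (b)]
Put $z=(\alpha n^2)^{1/3}\sigma$, and let dots denote derivatives in $z$. Then \eqref{eq:ode} implies
\begin{equation}\label{eq:airy}
|\ddot F+zF|\le C\big(|\sigma|^{1/2}+n^{-1/3}\big)\big((1+|z|)^{1/2}|\dot F|+(1+|z|)|F|\big).
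\end{equation}
We use three further facts. The function $F$ is real on the real axis. For $z\le0$ we have $F>0$ and $\dot F\ge0$, by \eqref{eq:energy}. And $F,\dot F$ have no common zero, by Proposition~\ref{prop:ode}(i) and $N>0$. The last fact shows that the zeros are simple.

\medskip\noindent\emph{Bounded $z$.} Divide $F$ by $F(0)+\dot F(0)$. Gr\"onwall's inequality along rays shows that these functions are locally bounded in $z$, uniformly in large $n$. Every subsequential limit is a nonzero solution of $\ddot F+zF=0$. It is nonnegative and nondecreasing on $(-\infty,0]$, hence bounded there, hence a multiple of $\Ai(-z)$. By Hurwitz's theorem and conjugation symmetry, for any fixed $L$ the zeros in $|z|\le L$ are eventually real. The $j$th zero $z_j$ converges to $a_j$ for each fixed $j$.

\medskip\noindent\emph{Large $z$.} On the closed upper half-plane let $k=\sqrt{-z}$, with $\arg k\in[-\pi/2,0]$, and put $P_\pm=\dot F\pm kF$. For $|z|\ge1$, \eqref{eq:airy} gives
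\begin{equation}\label{eq:wkb}
|\dot P_\pm\mp kP_\pm|\le\xi|k|(|P_+|+|P_-|),\qquad\xi=C\big(|\sigma|^{1/2}+n^{-1/3}+|z|^{-3/2}\big).
\end{equation}
Choose $L\ge4$ large and $\sigma_0$ small, so that $\xi\le1/8$ when $|z|\ge L/4$, $|\sigma|\le3\sigma_0$ and $n$ is large. On the real axis $|P_-|\le|P_+|$. Indeed, for $z>0$ the two are conjugate, and for $z<0$ we have $F,\dot F,k\ge0$.

Take $z'$ in the open upper half-plane with $|z'|\ge L$ and corresponding $|\sigma'|\le\sigma_0$. Of the two lines through $z'$ with directions $e^{i\pi/6}$ and $e^{i\pi/3}$, at least one has distance at least $|z'|/4$ from the origin. Call its direction $e^{i\gamma}$, and follow it from the real axis up to $z'$. The path stays in $|z|\le3|z'|$, and $\operatorname{Re}(ke^{i\gamma})\ge|k|/2$ along it. At any point where $|P_-|=|P_+|$, both are nonzero. By \eqref{eq:wkb}, the derivative of $\log|P_-/P_+|$ along the path is then at most $-|k|+4\xi|k|<0$. Therefore $|P_-|<|P_+|$ at $z'$, and so $F(z')\ne0$.

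We have shown that all zeros with $|\sigma|\le\sigma_0$ are real, and they must have $\sigma>0$. Proposition~\ref{prop:ode}(ii) and compactness exclude other zeros in a slightly enlarged disk. This proves (a).

\medskip\noindent\emph{Counting.} For real $z\ge L$, the zeros of $F$ are the points where $P_+$ is real. By \eqref{eq:wkb}, the derivative of $\arg P_+$ is $-\sqrt z$ up to an error of at most $2\xi\sqrt z$. So the number of zeros in $[0,z]$ is
\[
\frac2{3\pi}z^{3/2}\big(1+O(\sigma^{1/2}+n^{-1/3})\big)+O(\log z).
\]
Since $z^{3/2}=\sqrt\alpha\,n\sigma^{3/2}$, this gives the count in (b) for small $\delta$. If $j\to\infty$ and $j=o(n)$, it also gives $\sigma_j\to0$ and $z_j\sim(3\pi j/2)^{2/3}\sim a_j$. Together with the case of fixed $j$, we get $z_j\sim a_j$ along every sequence $j=o(n)$. Finally, $t_j=R_qe^{\sigma_j/2}$.
\end{proof}

\subsection{Proof completion}

It remains to compare $Z_n$ with $\bar Z_n$. Proposition~\ref{prop:critical} gives $2u_*\le\pi^2/24<0.42$. Fix $\eta>0$, and then $\delta>0$, so small that the preceding results apply on $|\beta|\le R_q+3\delta$ and that on this disk
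\begin{equation}\label{eq:v}
v:=2|\lambda|\theta_ne^{q\eta}\int G_*^q\,d\nu\qquad\text{satisfies}\qquad v\binom nq\le0.45\,n .
\end{equation}

We use two standard inequalities. The first is Finner's inequality \cite{Finner}. Suppose that each of several independent variables appears in exactly $q$ of the nonnegative functions $g_l$. Then $\E\prod_lg_l\le\prod_l\|g_l\|_{L^q}$. The second is hypercontractivity \cite{OD}. Suppose that $g=\sum_mg_m$ is the orthogonal decomposition by degree of a function of independent Gaussian or Rademacher variables. Then $\|g\|_{L^r}^2\le\sum_m(r-1)^m\|g_m\|_{L^2}^2$ for $r\ge2$.

\begin{lemma}\label{lem:moment}
Let $r=2.1$. For either coupling law and $|\beta|\le R_q+3\delta$,
\[
\|Z_n(\beta)-\bar Z_n(\beta)\|_{L^r}\le Cn^{1-q/2}N .
\]
\end{lemma}

\begin{proof}
Write $\beta H=\varkappa\sum_IJ_I\Psi_I$, where $\Psi_I=2^{q/2}\psi_I$ and $|\varkappa|^2=2|\lambda|\theta_n$. For a multi-index $\ba=(a_I)$, let $\gamma_\ba$ be the Gaussian expectation of $\partial_J^\ba Z_n$. Then
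\begin{equation}\label{eq:hermite}
Z_n=\sum_\ba\gamma_\ba\prod_I\frac{\mathrm{He}_{a_I}(J_I)}{a_I!},\qquad\gamma_0=\bar Z_n,
\end{equation}
where $\mathrm{He}_a$ are the monic Hermite polynomials. The series converges absolutely for every $J$, because $|\partial^\ba_J Z_n|\le|\varkappa|^{|\ba|}e^{|\varkappa|\sum_I|J_I|}$.

\medskip\noindent\emph{The coefficients.} List the sets counted by $\ba$ as $I_1,\ldots,I_m$. In the time-ordered expansion, $\partial_J^\ba$ inserts $\varkappa\Psi_{I_1},\ldots,\varkappa\Psi_{I_m}$ at independent uniform times $s_1,\ldots,s_m$. The other factors are paired by Wick's rule. Removing a pair $(I,y)$ produces the sign $(-1)^{|I\cap I_j|}$ for each $s_j$ between the endpoints of $y$. What is left is the trace of a product of the $\Psi_{I_j}$. It has modulus at most one, and it vanishes unless $\ba$ is \emph{even}, meaning that every site lies in an even number of the $I_j$.

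Suppose $\ba$ is even. At each site $i$, pair up the indices $j$ with $i\in I_j$ in a fixed way. The corresponding times form a list of chords, that is, a twist $f_i$. The signs just described multiply to $\prod_{i\in I}f_i(y)$. So summing over the Wick pairs gives $\Xi_\lambda(\bff)$. There are $qm/2$ chords in all, and each time $s_j$ is an endpoint of exactly $q$ of them. By the definition of $N$, \eqref{eq:submult} and Finner's inequality,
\begin{equation}\label{eq:gamma}
|\gamma_\ba|\le|\varkappa|^mN\int_{[0,1]^m}\prod_{\text{chords }x}e^\eta G_*(x)\,ds\le Nv^{m/2}.
\end{equation}

\medskip\noindent\emph{Counting even multi-indices.} We claim that if $0\le v'\binom nq\le0.499\,n$, then
\begin{equation}\label{eq:even}
\sum_{\ba\ne0\text{ even}}\frac{(v')^{|\ba|}}{\ba!}\le Cn^{2-q}.
\end{equation}
Let $\varsigma_1,\ldots,\varsigma_n$ be independent uniform signs with average $\bar\varsigma$, and let $V=v'\sum_I\prod_{i\in I}\varsigma_i$. The sum equals $\E(e^V-1-V)$, which is at most $\E V^2(1+e^V)$. We have $V\le0.499\,n\bar\varsigma^{\,q}+C\le0.499\,n\bar\varsigma^{\,2}+C$. Also $\E e^{\kappa n\bar\varsigma^2}\le(1-2\kappa)^{-1/2}$ for $0\le\kappa<1/2$. So $e^V$ is bounded in $L^{1.001}$. By hypercontractivity, every fixed $L^s$ norm of $V^2$ is at most $C_s\E V^2=O(n^{2-q})$. H\"older's inequality proves \eqref{eq:even}.

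\medskip\noindent\emph{Gaussian couplings.} Hypercontractivity and \eqref{eq:gamma} bound $\|Z_n-\bar Z_n\|_{L^r}^2$ by $N^2$ times the sum \eqref{eq:even} with $v'=1.1v$. This value is allowed by \eqref{eq:v}.

\medskip\noindent\emph{Rademacher couplings.} Evaluate \eqref{eq:hermite} at $J_I=\pm1$. The Fourier coefficient $\hat Z(S)$ of $\prod_{I\in S}J_I$ collects the $\ba$ whose odd entries are exactly those in $S$. It vanishes unless the indicator of $S$ is an even multi-index. Since $\mathrm{He}_2(1)=0$, the sum of $v^{a/2}|\mathrm{He}_a(1)|/a!$ over even $a$ is $1+O(v^2)$. The sum over odd $a$ is $v^{1/2}(1+O(v))$. Since $v^2\binom nq=O(n^{2-q})$, we get from \eqref{eq:gamma}
\[
|\hat Z(\emptyset)-\bar Z_n|\le Cn^{2-q}N,\qquad|\hat Z(S)|^2\le CN^2\big(v(1+Cv)\big)^{|S|}.
\]
Hypercontractivity and \eqref{eq:even}, with $v'=1.1v(1+Cv)$, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disk}(b) and Theorem~\ref{thm:zeros}(c), (d)]
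The function $|Z_n-\bar Z_n|^r$ is subharmonic, so it is bounded by its mean over a disk of radius $1/n$. On such a disk $N$ changes by a bounded factor, by \eqref{eq:N}. Lemma~\ref{lem:moment} and $q\ge4$ therefore give
\[
\E\sup_{|\beta|\le R_q+2\delta}\Big(\frac{|Z_n-\bar Z_n|}N\Big)^r\le Cn^{2-r}=Cn^{-0.1}.
\]
By Markov's inequality, w.h.p.
\begin{equation}\label{eq:uniform}
|Z_n-\bar Z_n|\le n^{-0.02}N\qquad\text{on all of }|\beta|\le R_q+2\delta .
\end{equation}
On $|\beta|\le R_q$ we have $N=|\bar Z_n|$, which proves Theorem~\ref{thm:disk}(b).

Assume \eqref{eq:uniform}, and let $\beta_0$ be a zero of either function with $|\beta_0|\le R_q+\delta$. Let $N$ be evaluated at $\beta_0$. Then $|\bar Z_n(\beta_0)|\le n^{-0.02}N$, so Proposition~\ref{prop:ode}(i) gives $|\bar Z_n'(\beta_0)|\ge cnN$. By \eqref{eq:N} and Cauchy's estimate, $|\bar Z_n''|\le Cn^2N$ within distance $1/n$ of $\beta_0$. On the circle $|\beta-\beta_0|=n^{-1.01}$, both $Z_n$ and $\bar Z_n$ thus differ from $\bar Z_n'(\beta_0)(\beta-\beta_0)$ by at most $Cn^{-0.02}N$. This linear function has modulus at least $cn^{-0.01}N$ on the circle. By Rouch\'e's theorem, each of $Z_n$ and $\bar Z_n$ has exactly one zero inside.

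Let $q\equiv2\pmod4$ and let $k$ be odd. Each $\tr(\psi_{I_1}\cdots\psi_{I_k})$ lies in $i\R$, while $\tr H^k$ is real. Hence $\tr H^k=0$, and the zeros of $Z_n$ are symmetric about the imaginary axis. A zero which is alone in a disk centered on that axis must lie on it. This proves (c).

For (d), the slit disk is simply connected and $\bar Z_n$ has no zeros in it. The real part of $n^{-1}\log\bar Z_n$ is bounded above, and these functions converge near $0$. By the Borel--Carath\'eodory inequality and Vitali's theorem, they converge locally uniformly to an analytic extension of $p$. On compact subsets we then have $|\bar Z_n'|\le Cn|\bar Z_n|$, and so $N\le C|\bar Z_n|$ by Proposition~\ref{prop:ode}(i) and \eqref{eq:N}. Now \eqref{eq:uniform} gives $Z_n/\bar Z_n\to1$.
\end{proof}

\section{Loose ends. Proof of Propositions \ref{prop:critical} and \ref{prop:linear}}\label{sec:loose}

This section uses only the identities of Section~\ref{sec:signs}. Nonnegativity of the coefficients of $G_\lambda$ was noted there. The iterates $\cT_\lambda^m(0)$ increase to $G_\lambda$ coefficientwise, and hence also pointwise for $\lambda\ge0$.

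Rotations of the circle $\R/\mathbb Z$ preserve $K$ and $\nu$. So $G_\lambda(s,s')$ depends only on $\tau=s'-s$, and is symmetric under $\tau\mapsto1-\tau$. Define the crossing operator
\[
Xh(x)=\int1_{\{K(x,y)=-1\}}\,h(y)\,d\nu(y).
\]
For $h$ with these symmetries, $\int h\,d\nu=\int_0^1h(\tau)\,d\tau$ and $Xh(\tau)=2\int_0^\tau\int_\tau^1h(s'-s)\,ds'\,ds$. Thus
\begin{equation}\label{eq:green}
-(Xh)''=4h,\qquad Xh(0)=Xh(1)=0 .
\end{equation}

Suppose that $\lambda\ge0$ and $G_\lambda$ is bounded, and put $h=G_\lambda^{q-1}$. Multiplying the $k$th term of \eqref{eq:mayer} by $k$ gives the series for $\lambda\int G_\lambda^q\,d\nu$. So \eqref{eq:mayer} converges, and $W(\lambda h)>0$. The map $x\mapsto W(\lambda K_xh)$ is continuous by dominated convergence, so $G_\lambda$ is continuous. The same argument applies to the iterates $\cT^m_\lambda(0)$.

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
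\emph{Step 1. Bounds on $\lambda_*$.} Apply \eqref{eq:logratio} with $f=K_x$ and $h=G_\lambda^{q-1}$. For a lower bound keep only the term $k=1$. For an upper bound use $1-\prod_aK(x,y_a)\le\sum_a(1-K(x,y_a))$, and then sum over the other chords. This gives
\begin{equation}\label{eq:sandwich}
2\lambda X(G_\lambda^{q-1})\preceq\log G_\lambda\preceq2\lambda X(G_\lambda^q).
\end{equation}
Let $U_\mu$ be the power series solution of $U_\mu=\exp(2\mu XU_\mu)$. By induction on the order, $U_{(q-1)\lambda}\preceq G_\lambda^{q-1}$ and $G_\lambda^q\preceq U_{q\lambda}$. For $\mu\ge0$, monotone iteration and \eqref{eq:green} show that $U_\mu$ is bounded if and only if the problem $-g''=8\mu e^g$, $g(0)=g(1)=0$, has a solution. This is the Liouville--Bratu problem. Its solutions are
\[
e^{g(\tau)}=\frac{\cosh^2v}{\cosh^2(v(2\tau-1))},\qquad\mu=\frac{v^2}{\cosh^2v}.
\]
A solution exists exactly when $\mu\le\zeta_*^2/4$. The bounds on $\lambda_*$ follow.

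\medskip\noindent\emph{Step 2. The derivative.} The functional derivative of $W(h)$ with respect to $h(y)$ is $-W(K_yh)$. Differentiating the ratio that defines $\cT_\lambda$, we find
\begin{equation}\label{eq:L}
\begin{gathered}
\cL_\lambda g(x)=(q-1)\lambda\int S_\lambda(x,y)G_\lambda(y)^{q-2}g(y)\,d\nu(y),\\
S_\lambda(x,y)=G_\lambda(x)G_\lambda(y)-K(x,y)G_\lambda(K_xK_y).
\end{gathered}
\end{equation}
By \eqref{eq:submult} we have $0\preceq S_\lambda(x,y)\preceq2G_\lambda(x)G_\lambda(y)$. When $x$ and $y$ cross, also $S_\lambda(x,y)\succeq G_\lambda(x)G_\lambda(y)$.

\medskip\noindent\emph{Step 3. Monotonicity in $\tau$.} Let $s_1<s_2<s_3<s_4$, $x=(s_1,s_2)$, $y=(s_3,s_4)$, and write $G_{ij}=G_\lambda(s_i,s_j)$. We claim that
\begin{equation}\label{eq:wick}
G_\lambda(K_xK_y)=G_{12}G_{34}-G_{13}G_{24}+G_{14}G_{23}.
\end{equation}
This is Wick's theorem. Take a Gaussian Grassmann field $(\xi_s)$ with covariance $\operatorname{sgn}(s'-s)$. The expectation of a product of an even number of distinct $\xi_s$ is the sign of the permutation that sorts it. For a chord $y_a=(s,s')$ write $\xi_{y_a}=\xi_s\xi_{s'}$. If all endpoints are distinct, the expectation of $\xi_{s_1}\cdots\xi_{s_4}\prod_a\xi_{y_a}$ is the left side of \eqref{eq:split} with $f=K_xK_y$. The same holds for $\xi_{s_i}\xi_{s_j}$ with $i<j$ and $f=K_{(s_i,s_j)}$.

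Tilt the expectation by $\exp(-\sum_{a\le d}h_a\xi_{y_a})$, with formal variables $h_a$, and normalize it. By \eqref{eq:split}, the coefficient of $\prod_{a\in B}h_a$ in each of these correlations is $c(f;(y_a)_{a\in B})$. The tilted expectation is again Gaussian, so its four-point function is the Pfaffian of its two-point function. Comparing coefficients of $h_1\cdots h_d$ and integrating over the chords proves \eqref{eq:wick}.

Let $0<\lambda<\lambda_*$. The chords $x,y$ do not cross, so $S_\lambda\ge0$ and \eqref{eq:wick} give $G_{13}G_{24}\ge G_{14}G_{23}$. With times $0,t,\tau,\tau+t$ this reads $G_\lambda(\tau)^2\ge G_\lambda(\tau+t)G_\lambda(\tau-t)$. So $\log G_\lambda$ is concave. Being symmetric, $G_\lambda$ is nondecreasing on $[0,1/2]$.

\medskip\noindent\emph{Step 4. Stability.} For $0<\lambda<\lambda_*$, the function $\partial_\lambda G_\lambda$ is bounded and continuous, and it is positive for $0<\tau<1$. Differentiating the fixed point equation gives
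\begin{equation}\label{eq:super}
\partial_\lambda G_\lambda\ge\cL_\lambda\,\partial_\lambda G_\lambda .
\end{equation}
Put $\varphi=\partial_\lambda\log G_\lambda$ and $P=4(q-1)\lambda G_\lambda^q$. By Step 2, $\varphi\ge g:=\frac14X(P\varphi)$. By \eqref{eq:green}, $g$ is concave and positive on $(0,1)$, and $-g''=P\varphi\ge Pg$. With $h(\tau)=\sin\pi\tau$, integration by parts gives
\[
\int_0^1Ph^2\le\int_0^1\frac{-g''}g\,h^2=\int_0^1\Big(2hh'\frac{g'}g-h^2\frac{g'^2}{g^2}\Big)\le\int_0^1h'^2=\frac{\pi^2}2 .
\]
Both $P$ and $h^2$ are symmetric and nondecreasing on $[0,1/2]$. Chebyshev's integral inequality therefore gives $\frac12\int P\le\int Ph^2$, and so $\int P\le\pi^2$. This says that $u(\lambda)\le\pi^2/(4q(q-1))$. By \eqref{eq:sandwich}, $\log G_\lambda\le2qu(\lambda)$. Letting $\lambda\uparrow\lambda_*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
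(i) Let $h=\lambda_*G_*^{q-1}$. The series $-\log W(zh)$ has nonnegative coefficients and converges at $z=1$. So the entire function $W(zh)$ has no zeros in $|z|\le1$. It then has none in a slightly larger disk, and the series converges at $z=e^{q\eta_0}$ for some $\eta_0>0$. By \eqref{eq:logratio}, the quantity in (i) is at most $W(e^{q\eta_0}h)^{-2}$.

(ii) At $\lambda=\lambda_*$ this is Dini's theorem. For other $\lambda$, use that $G_\lambda-\cT^m_\lambda(0)$ has nonnegative coefficients.

(iv) By \eqref{eq:L}, $\cL$ has a bounded nonnegative kernel, and it is compact and self-adjoint on $L^2(G_*^{q-2}\nu)$. The kernel is positive on crossing pairs. Any two chords of length in $(0,1)$ are both crossed by a set of chords of positive measure. So $\cL^2$ has an almost everywhere positive kernel. By the Perron--Frobenius theorem for such operators, $\|\cL\|$ is a simple eigenvalue of $\cL$, with an almost everywhere positive eigenfunction $\phi$. It is bounded because the kernel is. Normalize it by $\ell(\phi)=1$.

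By \eqref{eq:super} and Schur's test, $\cL_\lambda$ has norm at most one on $L^2(G_\lambda^{q-2}\nu)$ for $0<\lambda<\lambda_*$. Evaluating its quadratic form on $\phi$ and letting $\lambda\uparrow\lambda_*$ gives $\|\cL\|\le1$. Suppose that $\|\cL\|<1$. Then $g=\sum_{j\ge0}\cL^j1$ is bounded and positive, and $\cL g=g-1$. By (i), for small $t>0$,
\[
\cT_{\lambda_*}(G_*+tg)\le G_*+tg-t/2 .
\]
Hence $\cT_\lambda(G_*+tg)\le G_*+tg$ for some $\lambda>\lambda_*$. The iterates $\cT_\lambda^m(0)$ then stay bounded, contrary to the definition of $\lambda_*$. So $\|\cL\|=1$. Now $\phi\ell$ is the orthogonal projection onto the kernel of $1-\cL$, and $1-\cL+\phi\ell$ is invertible on $L^2$.

(iii) The kernel of $\cL_\lambda$ is a series in $\lambda$ with nonnegative coefficients. On crossing pairs the coefficients of both $\lambda$ and $\lambda^2$ are positive. So for $|\lambda|=\lambda_*$ and $\lambda\neq\lambda_*$, its modulus is at most the kernel of $\cL$, with strict inequality on crossing pairs. Suppose $\cL_\lambda g=g\ne0$. Then $|g|\le\cL|g|$, and applying $\ell$ forces equality. Thus $|g|$ is a positive multiple of $\phi$, and the strict inequality on crossing pairs gives a contradiction. By the Fredholm alternative, $1-\cL_\lambda$ is invertible on $L^2$.

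Finally, let $\mathcal K$ have a bounded kernel, and let $1-\mathcal K$ be invertible on $L^2$. Then the operator $1+\mathcal K+\mathcal K(1-\mathcal K)^{-1}\mathcal K$ inverts $1-\mathcal K$ on bounded functions, and its last two terms have bounded kernels.
\end{proof}

\section{Comparison with physics derivations}\label{sec:physics}

By \eqref{eq:R-bounds}, $R_q\cJ\to\zeta_*$ as $q\to\infty$. This confirms the critical time predicted in \cite{KL,ZK}, with $n\to\infty$ taken first. In \cite{KL} the critical time is the point where two real saddle points merge and become complex conjugates. The relation $\sU^2\approx-\alpha\sigma$ in \eqref{eq:U} is a rigorous counterpart of this picture.

We add a plausibility check, which is not a proof. Exact diagonalization in \cite{ZK}, with $q=4$ and $n=30$, finds no zeros up to $|\operatorname{Im}\beta|\approx3.4$. This is well above our upper bound on $R_4$, and the shift of order $n^{-2/3}$ accounts for the difference. The Liouville--Bratu solution suggests $\alpha\approx1.44/q^4$ for large $q$. Using this value at $q=4$, together with $R_4\approx2$ and $a_1\approx2.34$, the formula of Theorem~\ref{thm:zeros}(b) gives $t_1\approx3.4$ at $n=30$.

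\section{Open problems}\label{sec:open}

Theorem~\ref{thm:zeros} covers a disk only slightly larger than $|\beta|\le R_q$. The computations of \cite{ZK} suggest that in every fixed disk the zeros approach the imaginary axis. We do not prove this. Such a statement can only be asymptotic, since \cite{BM} reports non-imaginary annealed zeros at $n=8$, $q=4$. The reduction in Proposition~\ref{prop:ode} starts from the domination \eqref{eq:dom}, which is not available farther out.

A second question concerns the fluctuations of individual zeros. The exponent $1.01$ in Theorem~\ref{thm:zeros}(c) has not been optimized. It would be interesting to find the true order and the limit law, in particular for the real parts of the zeros when $4$ divides $q$.

Finally, Lemma~\ref{lem:sign} applies to any Gaussian sum of Pauli strings, since these commute or anticommute. The identity \eqref{eq:cavity} also uses that the commutation signs factor over sites. It is natural to ask whether the same Airy law holds for the quantum spin glass over Paulis proposed for study in \cite{GPSZ}.

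\end{document}
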